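# Autonomous Observer Errors for VTOL-UAVs: Symmetric Spaces and the Least Number of Gyroscopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the error of an observer obeys an autonomous differential equation, its transient is the same in hover and in aggressive flight. This paper asks when that is achievable for a Vertical Take-Off and Landing Unmanned Aerial Vehicle (VTOL-UAV) with known inertia and inputs, exact pose measurements, and fewer than three single-axis gyroscopes. The observer may be any smooth finite-dimensional system. The error must consist of computable quantities, including a full attitude error, and one further coordinate per unmeasured rate.

Without gyroscopes, an autonomous error of this kind exists if and only if the inertia is isotropic. More generally, a fully actuated mechanical system with measured configuration and a complete real-analytic kinetic metric admits one if and only if the metric is locally symmetric. With one gyroscope, we consider attitude errors given by the error rotation in a frame carried by the observer. An autonomous error then exists if and only if the gyroscope lies on a principal axis and the body either has equal moments about the other two axes or is flat and normal to that axis. Two principal-axis gyroscopes always suffice. Each positive case for the vehicle is realized by an explicit, almost globally convergent observer. Finally, if the attitude error is reduced to the direction of the Hess axis, one suitably placed gyroscope suffices for every body.

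## I. Introduction

A main reason for designing observers on Lie groups is that the estimation error can be made independent of the trajectory. Such errors are available for invariant kinematics [2], [3] and for group-affine systems, including inertial navigation on $\mathbb{SE}_2(3)$ [4]. Van Goor and Mahony [5] characterized the controllable systems for which a model driven only by the input can hold an error constant. In attitude estimation, these constructions take a three-axis gyroscope as their input. Second-order kinematics driven by a measured acceleration are treated in [6].

When gyroscopes fail, the missing rates can be inferred from Euler's equation. Convergent observers are known for this purpose, both without gyroscopes [7], [8] and with two axes [9]. Hashim [1] proposed a gyro-free observer for the complete VTOL-UAV state on $\mathbb{SE}_2(3)\times\mathbb R^3$. Its translational error is exactly autonomous. Its rotational error is not, since the equation for the angular velocity error $\tilde\Omega_o$ contains the term
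$$S(\Omega)\tilde\Omega_o,\qquad S(\Omega)=[J\Omega]_\times-J[\Omega]_\times-[\Omega]_\times J,$$
where $\Omega$ is the true angular velocity and $J$ the inertia. This term drops out of the derivative of the error energy, but it still shapes the transient. Can another observer, or another error, remove the dependence on the motion? If not, how many gyroscopes must remain in service?

The gyro-free question makes sense for any mechanical system. Intrinsic velocity observers exist for general kinetic metrics [10], [11], with error equations that depend on the trajectory. If the metric is flat, a change of coordinates removes the terms quadratic in the velocity [12], [13]. The criterion of [5] does not settle the question, because an observer may use the measured configuration in every term of its equations and its error need not be constant. To the best of our knowledge, the systems with an exactly autonomous error have not been identified.

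**Contributions.** The term *autonomous error* is used in the sense of Definitions 1 and 2.

1. A fully actuated system with a complete real-analytic kinetic metric admits an autonomous error from configuration measurements if and only if the metric is locally symmetric (Theorem 2). For a rigid body this means isotropic inertia.
2. For attitude errors of the form $A(z)RB(z)$, with $z$ the observer state, all bodies and placements for which one gyroscope suffices are determined (Theorem 3). They include every flat body, however unequal its in-plane moments.
3. For the same class of errors, the least number of gyroscopes is found for every inertia (Corollary 2). It is attained by almost globally convergent observers (Theorem 1).
4. For every body, one gyroscope gives an autonomous error for the whole angular velocity together with the direction of one body axis (Theorem 4).

**Structure.** Section II collects preliminaries and Section III formulates the problem. Section IV presents the observers. Sections V and VI treat zero gyroscopes and one gyroscope. Section VII treats the reduced attitude, Section VIII gives examples, and Section IX concludes.

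## II. Preliminaries

### A. Rotations and Euler's Equation

We write $[x]_\times y=x\times y$, and $\mathbf{vex}$ for the inverse of $[\cdot]_\times$. The skew part of a matrix is $\mathcal P_a(M)=\frac12(M-M^\top)$, and ${\rm Tr}\{M[x]_\times\}=-2\,\mathbf{vex}(\mathcal P_a(M))^\top x$. Let $X_x$ be the vector field $R\mapsto-[x]_\times R$ on $\mathbb{SO}(3)$. Then $[X_x,X_y]=X_{x\times y}$.

For a symmetric positive definite $J$, define the matrices $\rho_x$ by
$$\rho_xy=J^{-1}(Jx\times y+Jy\times x)=\rho_yx .$$
In principal axes $e_1,e_2,e_3$,
$$\tfrac12\rho_xx=[\alpha_1x_2x_3,\ \alpha_2x_3x_1,\ \alpha_3x_1x_2]^\top,\tag{1}$$
where $\alpha_1=(J_2-J_3)/J_1$, $\alpha_2=(J_3-J_1)/J_2$ and $\alpha_3=(J_1-J_2)/J_3$. Note that
$$J_1J_2(\alpha_1+\alpha_2)=(J_2-J_1)(J_1+J_2-J_3).\tag{2}$$
A body is *flat* with normal $e_3$ if $J_3=J_1+J_2$. This holds when its mass lies in a plane normal to $e_3$.

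**Lemma 1.** *If the vectors $\rho_vv$, $v\in n^\perp$, lie on one line through the origin, then $n$ is a principal axis.*

*Proof.* If they all vanish, every nonzero $v\in n^\perp$ is an eigenvector of $J$. Otherwise, for a dense set of $v\in n^\perp$, the vector $Jv\times v$ is a nonzero multiple of a fixed vector $p$. Both $v$ and $Jv$ are then orthogonal to $p$. In either case $Jn^\perp=n^\perp$. ∎

### B. Riemannian Facts

Let $\nabla$ be the Levi-Civita connection and ${\rm Rm}$ the curvature tensor. A metric is *locally symmetric* if $\nabla{\rm Rm}=0$. A vector field is *affine* if its flow preserves $\nabla$. It is *Killing* if its covariant derivative is skew. We use three standard facts.

**(G1)** Let $\mathbb R^k\times\mathcal M_1$ be a complete, simply connected, real-analytic Riemannian manifold, where $\mathcal M_1$ has no Euclidean de Rham factor. The $\mathcal M_1$-component of any affine field defined on a connected open subset is Killing. Indeed, local affine maps extend globally, and the connected affine group acts on $\mathcal M_1$ by isometries [14, Ch. VI, §§3 and 6].

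**(G2)** If $\psi$ is Killing and $\nabla\psi(p)=0$, then $\nabla_{\psi(p)}{\rm Rm}=0$. This is the identity $\mathcal L_\psi{\rm Rm}=0$ evaluated at $p$.

**(G3)** A complete, simply connected, locally symmetric manifold is a symmetric space. For each tangent vector $x$ at $q$, it has a unique Killing field $\tau_q(x)$ with value $x$ and zero covariant derivative at $q$. This field depends smoothly on $(q,x)$ [15, Ch. IV].

## III. Problem Formulation and Measurements

The vehicle model is that of [1]:
$$\dot R=-[\Omega]_\times R,\qquad \dot\Omega=\tfrac12\rho_\Omega\Omega+J^{-1}\mathcal T,\tag{3}$$
$$\dot P=V,\qquad \dot V=ge_3-\tfrac{\Im}{m}R^\top e_3 .\tag{4}$$
The inertia $J$, mass $m$, torque $\mathcal T$ and thrust $\Im$ are known. The attitude $R$ and position $P$ are measured exactly. There are $r\in\{0,1,2\}$ single-axis gyroscopes, which measure $\mu=C\Omega$ for a constant matrix $C$ of rank $r$. The unmeasured rates form the subspace $D=\ker C$.

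An *observer* is a smooth system
$$\dot z=f(w,\mathcal T),\qquad w=(R,\mu,z),$$
whose state $z$ lies in a finite-dimensional manifold.

**Definition 1.** An *error* is a pair of smooth maps $\sigma=\Sigma(w)\in\mathbb R^k$ and $\nu=\mathcal V(R,\Omega,z)\in\mathbb R^{3-r}$, with $k$ arbitrary, such that:

- $\sigma$ includes an attitude error $\tilde R=E(R,z)$, where $E(\cdot,z)$ is a local diffeomorphism;
- the restriction of $\partial\mathcal V/\partial\Omega$ to $D$ is invertible.

The error is *rigid* if $\tilde R=A(z)RB(z)$ with $A,B\in\mathbb{SO}(3)$.

**Definition 2.** An error is *autonomous* if there is a function $F$ such that $(\dot\sigma,\dot\nu)=F(\sigma,\nu)$ for every $\mathcal T\in\mathbb R^3$, at all points of some nonempty open set of states $(R,\Omega,z)$.

A rigid attitude error equals $A(R\hat R^\top)A^\top$ with $\hat R=A^\top B^\top$. It is therefore the error rotation resolved in a frame of the observer's choice. Both $R\hat R^\top$ and $\hat R^\top R$ are rigid, and so is the error of [1]. The computable part $\sigma$ may also contain gyroscope residuals, clocks and integrators.

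Definition 2 asks for neither stability nor global validity, which strengthens the impossibility results. The observers of Section IV have both properties.

**Remark 1.** At constant thrust, (4) is a system driven by $R$, so $(P,V)$ can be regarded as part of $z$. The impossibility results therefore also cover observers that use position measurements and errors that include the translational errors.

The necessity proofs are local. We shrink the open set so that $d\Sigma$ has constant rank and the fibers of $\Sigma$ are connected, and we put $\mathcal N=\ker d\Sigma$. A function of $w$ is *basic* if it is a function of $\sigma$, or equivalently if $\mathcal N$ annihilates it. A vector field is *projectable* if it maps basic functions to basic functions. Brackets of projectable fields are projectable.

**Lemma 2.** *Let $(\sigma,\nu)$ be autonomous.*

*(a) Locally, $\nu$ may be replaced by any smooth function of $(\sigma,\nu)$ whose derivative in $\nu$ is invertible.*

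*(b) Suppose that in the coordinates $(w,\nu)$ both $\dot w$ and $\dot\nu$ are polynomials in $\nu$. Then the coefficients of $\dot\nu$ are basic and independent of the input. The coefficients of $\dot w$ are projectable fields, and a change of input alters them only by sections of $\mathcal N$.*

*Proof.* Part (a) is a local change of error coordinates. For (b), let $\phi$ be basic. Then $\dot\phi$ and $\dot\nu$ depend only on $(\sigma,\nu)$. They are polynomials in $\nu$ on an open set, so their coefficients depend only on $\sigma$. ∎

## IV. Nonlinear Observer Design on the Lie Group

Use principal axes for the rotational dynamics. Let $\Pi$ be the orthogonal projector onto $D$, and let $k_1,k_2>0$. Choose a diagonal matrix $K$ with distinct positive entries and put $\Upsilon=\mathbf{vex}(\mathcal P_a(\tilde RK))$. We consider three cases.

**Case A:** $r=0$ and $J=j\mathbf I_3$. The observer is Salcudean's design [7], specialized to an isotropic body:
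$$\dot{\hat R}=-[R(\hat\omega+k_1\Upsilon)]_\times\hat R,\qquad \dot{\hat\omega}=R^\top\mathcal T/j+k_2\Upsilon .\tag{5}$$
Here $\hat\Omega=R\hat\omega$, $\nu=\hat\omega-R^\top\Omega$ and $\tilde R=R^\top\hat R$, the transpose of a rigid error.

**Case B:** $r=1$, $\mu=\Omega_3$, and $(J_1-J_2)(J_1+J_2-J_3)=0$. Let $\dot\theta=-\alpha_2\Omega_3$.

**Case C:** $r=2$, $\mu=(\Omega_1,\Omega_2)$, and $J$ is arbitrary. Let $\theta\equiv0$.

In Cases B and C the remaining states are $B\in\mathbb{SO}(3)$ and $\hat\omega\in D$. Let $\Omega_m=(\mathbf I_3-\Pi)\Omega$ be the measured part of $\Omega$, and define
$$A=\exp(\theta[e_3]_\times),\qquad \tilde R=ARB,\qquad \hat\Omega=\Omega_m+A^\top\hat\omega,\qquad \nu=A(\Omega-\hat\Omega).$$
The observer is
$$\begin{aligned}\dot B&=B\big[\tilde R^\top(A\hat\Omega-\dot\theta e_3-k_1\Upsilon)\big]_\times,\\ \dot{\hat\omega}&=A\Pi\big(\tfrac12\rho_{\Omega_m}\Omega_m+J^{-1}\mathcal T\big)-k_2\Pi\Upsilon .\end{aligned}\tag{6}$$
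The rotation $A$ is the one that classically integrates Euler's equation for a free symmetric top.

**Theorem 1.** *In Cases A, B and C, for every torque and every initial state,*
$$\dot{\tilde R}=-[\nu+k_1\Upsilon]_\times\tilde R,\qquad \dot\nu=k_2\Pi\Upsilon .\tag{7}$$
*The equilibrium $(\mathbf I_3,0)$ of (7) on $\mathbb{SO}(3)\times D$ is locally exponentially stable and attracts all initial errors outside a set of measure zero. Moreover, $\|\Omega-\hat\Omega\|=\|\nu\|$.*

*Proof.* In Case A, the vector $\omega=R^\top\Omega$ satisfies $\dot\omega=R^\top\mathcal T/j$ and $\dot R^\top=[\omega]_\times R^\top$. Together with (5) this gives (7).

In Cases B and C,
$$\dot{\tilde R}=[\dot\theta e_3-A\Omega]_\times\tilde R+[A\hat\Omega-\dot\theta e_3-k_1\Upsilon]_\times\tilde R,$$
which is the first equation of (7). Also $\nu=A\Pi\Omega-\hat\omega$. In Case C the second equation follows directly from (1). In Case B, (2) gives $\alpha_1=-\alpha_2$, so
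$$\Pi\dot\Omega=\alpha_2\Omega_3\,e_3\times\Omega+\Pi J^{-1}\mathcal T .$$
Hence $\frac{d}{dt}(A\Pi\Omega)=A\Pi J^{-1}\mathcal T$. Since $\rho_{\Omega_m}\Omega_m=0$ in this case, the second equation follows.

The stability argument is the usual one for weighted trace potentials (cf. [16]). The proper function $\mathcal L=k_2{\rm Tr}\{K(\mathbf I_3-\tilde R)\}+\|\nu\|^2$ satisfies $\dot{\mathcal L}=-2k_1k_2\|\Upsilon\|^2$. If $\Upsilon=0$, then $\tilde RK$ is a symmetric square root of $K^2$ and is therefore diagonal. By LaSalle's principle, every solution tends to a point $(R_*,0)$, where $R_*$ is one of the four diagonal rotations.

Put $\tilde R=\exp(-[x]_\times)R_*$. The linearization is
$$\dot x=\nu-k_1\Lambda x,\qquad\dot\nu=-k_2\Pi\Lambda x,\qquad \Lambda=\tfrac12({\rm Tr}\{R_*K\}\mathbf I_3-R_*K).$$
The matrix $\Lambda$ is diagonal with nonzero entries $\lambda_i$. Axis $i$ contributes the factor $s^2+k_1\lambda_is+k_2\lambda_i$ to the characteristic polynomial if $e_i\in D$, and $s+k_1\lambda_i$ otherwise. At $R_*=\mathbf I_3$ all $\lambda_i$ are positive. At the other three rotations some $\lambda_i$ is negative. Those equilibria are hyperbolic and unstable, so their stable manifolds have measure zero. ∎

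To complete the vehicle observer, append the translational part of [1], with $k_3,k_4>0$:
$$\dot{\hat P}=\hat V+k_3(P-\hat P),\qquad \dot{\hat V}=ge_3-\tfrac\Im mR^\top e_3+k_4(P-\hat P).$$
Its error is linear, autonomous and exponentially stable.

## V. Estimation without Gyroscopes

Consider a fully actuated system on a connected Riemannian manifold $\mathcal M$:
$$\nabla_{\dot q}\dot q=u,\qquad u\in T_q\mathcal M,\tag{8}$$
with $q$ measured. Known configuration-dependent forces are absorbed in $u$. Definitions 1 and 2 and Lemma 2 apply with $r=0$, with $(q,\dot q,u)$ in place of $(R,\Omega,\mathcal T)$, and with $\dim\nu=\dim\mathcal M$. We denote the configuration error by $\varepsilon=E(q,z)$.

**Theorem 2.** *Let $\mathcal M$ be complete and real analytic. Some observer for (8) has an autonomous error if and only if $\mathcal M$ is locally symmetric.*

*If $\mathcal M$ is a simply connected symmetric space, then for any smooth $U:\mathcal M\to\mathbb R$ there is a globally defined observer whose error $(\varepsilon,\nu)\in T\mathcal M$ satisfies*
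$$\dot\varepsilon=\nu-k_1\operatorname{grad}U(\varepsilon),\qquad \frac{D\nu}{dt}=-k_2\operatorname{grad}U(\varepsilon).\tag{9}$$

*Proof.* Definition 2 is local, so we may pass to the universal cover.

*Sufficiency.* The observer state is an isometry $\gamma$ together with a Killing field $\eta$. The velocity estimate is $\eta(q)$. Put
$$\varepsilon=\gamma^{-1}q,\qquad v=\dot q-\eta(q),\qquad \nu=\gamma_*^{-1}v,\qquad p=\gamma_*\operatorname{grad}U(\varepsilon).$$
Using (G3), define
$$\dot\gamma\gamma^{-1}=\xi:=\tau_q\big(2\eta(q)+k_1p\big)-\eta,\qquad \dot\eta=\tau_q\big(u-\nabla_{\eta(q)}\eta+k_2p\big).$$
Then $\xi(q)=\eta(q)+k_1p$, which gives the first equation of (9). Moreover $\nabla\xi(q)=-\nabla\eta(q)$. Differentiating the two expressions for $v$ gives
$$\gamma_*\frac{D\nu}{dt}+\nabla_v\xi=\frac{Dv}{dt}=u-\nabla_v\eta-\nabla_{\eta(q)}\eta-\dot\eta(q).$$
The terms linear in $v$ cancel, and the second equation follows.

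*Necessity, Step 1: normal form.* Work in a chart for $\varepsilon$. By Lemma 2(a), take $\nu=\dot\varepsilon$. Use $(\varepsilon,z)$ as coordinates, and write $q=\phi(\varepsilon,z)$ and $\dot z=f(\varepsilon,z,u)$.

By Lemma 2(b), the fields $\partial/\partial\varepsilon_i$ are projectable, and $\varepsilon$ is basic. Thus $\mathcal N$ is an integrable distribution in the $z$-directions that does not depend on $\varepsilon$. Choose coordinates $z=(z_1,z_2)$ such that the basic functions are exactly the functions of $(\varepsilon,z_1)$. The $z_1$-component of $f$ then depends only on $(\varepsilon,z_1)$.

*Step 2: the error equation.* Let $\nabla^z$ be the pullback of $\nabla$ by $\phi(\cdot,z)$, with Christoffel map $\Gamma^z$. A tangent vector $\delta$ at $z$ defines a field on the chart,
$$\zeta_\delta=(\partial_\varepsilon\phi)^{-1}\partial_z\phi\,\delta,\qquad\text{for which}\qquad \mathcal L_{\zeta_\delta}\nabla^z=\partial_\delta\nabla^z .\tag{10}$$
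Define the field $\xi_z$ by $\xi_z(p)=\zeta_{f(p,z,u)}(p)$. Then $\dot q=\partial_\varepsilon\phi\,(\nu+\xi_z)$, so $\xi_z$ does not depend on $u$. Equation (8) becomes
$$(\partial_\varepsilon\phi)^{-1}u=\dot\nu+\Gamma^z(\nu,\nu)+\nabla^z_\nu(\xi_z+\zeta_f)+\nabla^z_{\xi_z}\zeta_f+(\partial_z\xi_z)f .\tag{11}$$
In $\zeta_f$, the vector $f=f(\varepsilon,z,u)$ is frozen before differentiating.

By Lemma 2(b), neither $\Gamma^z$ nor $\nabla^z(\xi_z+\zeta_f)$ depends on $z_2$ or $u$. In particular $\nabla^z\zeta_f$ does not depend on $u$. The constant term of (11) therefore gives
$$(\partial_z\xi_z)\big(f(\varepsilon,z,u)-f(\varepsilon,z,0)\big)=(\partial_\varepsilon\phi)^{-1}u .$$
The difference on the left has no $z_1$-component. Hence $z_2\mapsto\xi_z(p)$ is a submersion for every $p$.

*Step 3: two Killing fields.* Fix $z$ and $u=0$. Identify the chart with an open subset of $\mathcal M$ through $\phi(\cdot,z)$. Let $z'$ differ from $z$ only in $z_2$, so that $\nabla^{z'}=\nabla^z=\nabla$. For each point $p$, put
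$$\chi=\xi_{z'}-\xi_z,\qquad \psi^p=\zeta_{f(p,z',0)}-\zeta_{f(p,z,0)} .$$
The two values of $f$ have the same $z_1$-component, and the connection depends only on $z_1$. By (10), $\psi^p$ is affine. By the definition of $\xi_z$ and Step 2,
$$\psi^p(p)=\chi(p),\qquad \nabla\psi^p(p)=-\nabla\chi(p).\tag{12}$$

Write $\mathcal M=\mathbb R^k\times\mathcal M_1$ as in (G1), and denote $\mathcal M_1$-components by the subscript 1. Each $\psi^p_1$ is Killing. By (12), $\nabla\chi_1$ is skew at every point, so $\chi_1$ is Killing too.

The Killing field $\chi_1+\psi^p_1$ has value $2\chi_1(p)$ and zero covariant derivative at $p$. Thus (G2) gives $\nabla_{\chi_1(p)}{\rm Rm}=0$. The curvature is also parallel along the Euclidean factor, so $\nabla_{\chi(p)}{\rm Rm}=0$. As $z'$ varies, $\chi(p)$ fills a neighborhood of zero by Step 2. Hence $\nabla{\rm Rm}=0$ on an open set, and by analyticity everywhere. ∎

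**Corollary 1.** *For $r=0$, the system (3) admits an autonomous error, rigid or not, if and only if $J$ is a multiple of $\mathbf I_3$.*

*Proof.* Sufficiency is Case A. For necessity, (3) is (8) for the invariant metric $\Omega^\top J\Omega$ on $\mathbb{SO}(3)$, which is complete and analytic. By Theorem 2, the universal cover is a compact, simply connected, three-dimensional symmetric space. It is therefore a round sphere.

Put $d_i={\rm Tr}\{J\}-2J_i$. The principal Ricci curvatures are $d_2d_3$, $d_3d_1$ and $d_1d_2$, each divided by $2\det J$ [17, §4]. They are equal and positive only if $d_1=d_2=d_3$. ∎

The same numbers govern the term that appears in [1], since $S(\Omega)=-[{\rm diag}(d_1,d_2,d_3)\Omega]_\times$.

## VI. Estimation with One Gyroscope

**Theorem 3.** *Let $\mu=n^\top\Omega$ with $\|n\|=1$. Some observer for (3) has an autonomous rigid error if and only if $n$ is a principal axis and, labeling it $e_3$,*
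$$(J_1-J_2)(J_1+J_2-J_3)=0 .\tag{13}$$

*Proof.* Sufficiency is Case B. We prove necessity in four steps.

*Step 1: the error frame can only turn about $n$.* Differentiating $\tilde R=ARB$ gives
$$\dot{\tilde R}=-[A(\Omega-\xi)]_\times\tilde R,$$
where $\xi$ collects the terms from $\dot A$ and $\dot B$. By autonomy, $\xi$ depends only on $w$. Put
$$\tilde\mu=\mu-n^\top\xi,\qquad \eta=\xi+\tilde\mu n,\qquad v=\Omega-\eta\in D .$$
Then $A(v+\tilde\mu n)$ is a function of $(\sigma,\nu)$.

Take a variation $\delta w\in\mathcal N$ and write $\delta A=A[x]_\times$. For each $v$, choose $\delta v\in D$ so that $\delta\nu=0$. Then
$$x\times(v+\tilde\mu n)+\delta v+\delta\tilde\mu\,n=0 .$$
The $n$-component reads $(n\times x)^\top v+\delta\tilde\mu=0$, for $v$ in an open subset of $D$. Thus $x$ is parallel to $n$ and $\delta\tilde\mu=0$. So $An$ and $\tilde\mu$ are basic.

Locally write $A=A_0\exp(\theta[n]_\times)$, where $A_0$ is a smooth function of $An$ and $\theta=\theta(z)$. Identify $D$ with $\mathbb C$ so that $n\times v=iv$. By Lemma 2(a) we may take $\nu={\rm e}^{i\theta}v$.

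*Step 2: matching coefficients.* For $v\in D$ define
$$Q(v)=\tfrac12n^\top\rho_vv,\qquad Z_v=X_v+(n^\top\rho_v\eta)\,\partial_\mu,\qquad \ell=\partial_\mu\eta .$$
Note that $n^\top\ell=1$. Substituting $\Omega=\eta+v$ in (3) gives
$$\dot w=Y_{\mathcal T}+Z_v+Q(v)\partial_\mu,\qquad \dot\nu={\rm e}^{i\theta}\big(H(v)+Lv+i\dot\theta v+c\big).$$
Here $Y_{\mathcal T}$ is the value of $\dot w$ at $v=0$, and
$$H(v)=\tfrac12\rho_vv-Q(v)\ell,\qquad Lv=\rho_v\eta-Z_v\eta,\qquad c=\tfrac12\rho_\eta\eta+J^{-1}\mathcal T-Y_{\mathcal T}\eta .$$
Lemma 2(b) yields three facts.

- **(i)** For each constant $\nu$, the fields $Z_{{\rm e}^{-i\theta}\nu}$ and $Q({\rm e}^{-i\theta}\nu)\partial_\mu$ are projectable.
- **(ii)** The maps ${\rm e}^{i\theta}H({\rm e}^{-i\theta}\,\cdot)$ and ${\rm e}^{i\theta}L{\rm e}^{-i\theta}+i\dot\theta$ are basic.
- **(iii)** For each $x\in\mathbb R^3$, the field $G_x=Y_{Jx}-Y_0$ lies in $\mathcal N$, and $G_x\eta=x$.

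*Step 3: $\theta$ is not basic.* After shrinking, every point lies on a curve that is tangent to $\mathcal N$ and parametrized by $\theta$. By (ii), along such a curve
$$H(v)=c_1{\rm e}^{i\theta}v^2+c_2{\rm e}^{-i\theta}|v|^2+c_3{\rm e}^{-3i\theta}\bar v^2$$
with constants $c_j\in\mathbb C$. On the other hand, $H$ varies only through $\ell$, so $dH/d\theta\in\mathbb CQ$. The three exponentials are linearly independent. Therefore each of $c_1v^2$, $c_2|v|^2$ and $c_3\bar v^2$ belongs to $\mathbb CQ$.

It follows that $H\in\mathbb CQ$, so the vectors $\rho_vv$ lie on one line. By Lemma 1 we may take $n=e_3$. Then $Q=\alpha_3v_1v_2$ and $H=Q\,(n-\ell)$. If $\alpha_3=0$, then (13) holds.

Suppose $\alpha_3\ne0$. Then $Q$ is a nonzero multiple of $v^2-\bar v^2$, so all $c_j$ vanish. Hence $\ell=n$ throughout the neighborhood.

Let $\phi$ be a real basic function. By (i), ${\rm e}^{-2i\theta}\partial_\mu\phi$ is basic, and so it is constant along each of the curves above. Since $\partial_\mu\phi$ is real, it must vanish. Thus $\partial_\mu\in\mathcal N$.

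Apply $\partial_\mu$ to the second map in (ii). As $\partial_\mu\theta=0$, this gives $\partial_\mu L=-i\,\partial_\mu\dot\theta$, which is a skew map of $D$. But $\ell=n$ gives $Lv=\Pi\rho_v\eta-X_v\eta$, and hence
$$(\partial_\mu L)v=\Pi\rho_vn=[\alpha_1v_2,\ \alpha_2v_1,\ 0]^\top .$$
Therefore $\alpha_1+\alpha_2=0$, which is (13) by (2).

*Step 4: $\theta$ is basic.* Now we may take $\nu=v$, so that (i)–(iii) hold with $\theta=0$.

Say that a projectable field $Y$ *carries* a constant matrix $M$ if $Y\eta-M\eta$ is basic. If $Y$ and $Y'$ carry $M$ and $M'$, then $[Y,Y']$ carries $-[M,M']$. By (i) and (ii), $Z_v$ carries $\rho_v$. Hence, for an orthonormal basis $a,b$ of $D$,
$$Z_{ab}=[Z_a,[Z_a,Z_b]]+Z_b\quad\text{carries}\quad M_{ab}=[\rho_a,[\rho_a,\rho_b]]+\rho_b .$$
Since $a\times(a\times b)=-b$, the field $Z_{ab}$ is a multiple of $\partial_\mu$.

*First suppose that $Q\equiv0$.* Then $\rho_vD\subset D$ for $v\in D$. Since $v^\top J\rho_vv=0$, we have $\rho_vv=\lambda(v)\,n\times Jv$ with $\lambda$ continuous and odd on the unit circle of $D$. Choose $a$ with $\lambda(a)=0$. Then $\rho_aa=0$, so $a$ is a principal axis.

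Both $n$ and $b$ lie in the $J$-invariant plane $a^\perp$, so $\rho_bn$ is parallel to $a$. Consequently
$$Z_b=X_b,\qquad Z_a=X_a+(n^\top\rho_an)\,\mu\,\partial_\mu,$$
and $Z_{ab}=0$. Thus $M_{ab}\eta$ is basic. Applying $G_x$ gives $M_{ab}=0$.

The matrix $\rho_a$ is triangular in the basis $a,b,n$, so its eigenvalues are real. Hence ${\rm ad}_{\rho_a}^2$ has no negative eigenvalue, and $M_{ab}=0$ forces $\rho_b=0$. Then $\rho_vv=0$ on $D$, so $J$ is scalar on $D$. Thus $n$ is a principal axis and (13) holds.

*Now suppose that $Q\not\equiv0$.* We derive a contradiction. By (ii), $\ell$ is basic. If a field $\kappa\partial_\mu$ carries $M$, then $\kappa\ell-M\eta$ is basic, and applying $G_x$ gives $Mx=(G_x\kappa)\ell$. So the range of $M$ lies in $\mathbb R\ell$.

This applies to $M_{ab}$, $M_{ba}$ and all their iterated brackets with $\rho_a$ and $\rho_b$, because a bracket of $Z_v$ with a multiple of $\partial_\mu$ is again such a multiple. The sum $\mathcal U$ of the ranges of these matrices therefore has dimension at most one. It is invariant under $\rho_a$ and $\rho_b$, since $\rho M=[\rho,M]+M\rho$.

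On $\mathbb R^3/\mathcal U$ we have $M_{ab}=M_{ba}=0$. These equations say that $\rho_a$, $\rho_b$ and $[\rho_a,\rho_b]$ satisfy the commutation relations of $[e_1]_\times,[e_2]_\times,[e_3]_\times$. A real representation of $\mathfrak{so}(3)$ of dimension at most three is either zero or equivalent to the standard one.

If the representation is zero, then $\rho_vx\in\mathcal U$ for all $v\in D$ and $x\in\mathbb R^3$. By Lemma 1, $n=e_3$, and $\alpha_3\neq0$ because $Q\not\equiv0$. Then (1) gives $\mathcal U=\mathbb Re_3$ and $\alpha_1=\alpha_2=0$. So $J$ is scalar, which contradicts $\alpha_3\ne0$.

If the representation is standard, then $\mathcal U=0$. For $v\in D$, the matrices $\rho_v$ are skew for a common inner product $\langle\cdot,\cdot\rangle$, and ${\rm Tr}\{\rho_v^2\}=-2\|v\|^2$. For $v,v'\in D$,
$$\langle\rho_vv,v'\rangle=-\langle v,\rho_vv'\rangle=-\langle v,\rho_{v'}v\rangle=0 .$$
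So the vectors $\rho_vv$ lie on one line, and Lemma 1 again gives $n=e_3$. The trace condition at $e_1$ and $e_2$ reads $\alpha_2\alpha_3=\alpha_1\alpha_3=-1$. These equations are equivalent to $J_1=J_2+J_3$ and $J_2=J_1+J_3$. They imply $J_3=0$, a contradiction. ∎

Theorem 1, Corollary 1 and Theorem 3 together give the count.

**Corollary 2.** *The least number of single-axis gyroscopes for which (3) admits an autonomous rigid error is as follows. In each case it is attained with the almost global convergence of Theorem 1.*

| Principal moments | Gyroscopes |
|---|---|
| All three equal | 0 |
| Exactly two equal, or one equal to the sum of the other two | 1 |
| Any other | 2 |

**Remark 2.** The observer of Case B has a variant for bodies that only nearly satisfy (13). Put $\epsilon=\frac12(\alpha_1+\alpha_2)$, take $\dot\theta=\frac12(\alpha_1-\alpha_2)\Omega_3$, and add $\epsilon\Omega_3A[\hat\Omega_2,\hat\Omega_1,0]^\top$ to $\dot{\hat\omega}$. By (1), equation (7) then holds up to one extra term in $\dot\nu$, of norm $|\epsilon\Omega_3|\,\|\nu\|$. By (2), $\epsilon$ is proportional to the product of the body's asymmetry and its departure from flatness.

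## VII. One Gyroscope for Every Body: The Hess Axis

The second gyroscope in Corollary 2 can be saved by leaving one attitude angle out of the error. Let $J_1\le J_2\le J_3$, not all equal, and define
$$p_1=\sqrt{J_1^{-1}-J_2^{-1}},\qquad p_3=\sqrt{J_2^{-1}-J_3^{-1}},$$
$$a=\frac{[p_1,0,p_3]^\top}{\sqrt{p_1^2+p_3^2}},\qquad c=\tfrac12\sqrt{p_1^2+p_3^2}\,[p_1,0,-p_3]^\top .$$
Then
$$J^{-1}=J_2^{-1}\mathbf I_3+ac^\top+ca^\top .\tag{14}$$
The vector $a$ is the axis in Hess's case of the heavy top [18]. It is classical that this axis moves like a spherical pendulum when $a^\top J\Omega=0$ [19]. We measure that quantity instead of requiring it to vanish. A gyroscope along $Ja$ supplies $\mu=a^\top J\Omega$.

Let $s=R^\top a$ and $\Pi_s=\mathbf I_3-ss^\top$. The observer states are $\hat h\in\mathbb R^3$ and $B\in\mathbb{SO}(3)$. Put
$$\tilde\mu=\mu-s^\top\hat h,\qquad \hat\omega=\hat h/J_2+\mu R^\top c,\qquad y=Ba\times s .$$
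With $k_0,k_1,k_2>0$, the observer is
$$\begin{aligned}\dot B&=[\beta]_\times B,\qquad \beta=\Pi_s\hat\omega+(\tilde\mu/J_2)s+k_1y,\\ \dot{\hat h}&=R^\top\mathcal T-\tilde\mu\,\hat\omega\times s+k_2J_2y+k_0\tilde\mu s .\end{aligned}\tag{15}$$
Its estimates of $s$ and $\Omega$ are $Ba$ and $\hat\Omega=J^{-1}R(\hat h+\tilde\mu s)$. The errors are
$$\varepsilon=B^\top s\in\mathbb S^2,\qquad \nu=J_2^{-1}B^\top R^\top J(\Omega-\hat\Omega).$$

**Theorem 4.** *For every torque and every initial state, $\nu^\top\varepsilon=0$ and*
$$\dot\varepsilon=(\nu-k_1a\times\varepsilon)\times\varepsilon,\qquad \dot\nu=-k_2\,a\times\varepsilon-(\nu^\top\dot\varepsilon)\,\varepsilon .\tag{16}$$
*The equilibrium $(a,0)$ of this autonomous system on $T\mathbb S^2$ is locally exponentially stable and attracts almost all initial errors. Moreover, $\|J(\Omega-\hat\Omega)\|=J_2\|\nu\|$. The observer has no finite escape time, and its state is bounded whenever $\Omega$ is bounded.*

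*Proof.* The inertial angular momentum $h=R^\top J\Omega$ satisfies $\dot h=R^\top\mathcal T$ and $s^\top h=\mu$. Put $v=h-\hat h-\tilde\mu s$. Then $v\perp s$ and $\nu=B^\top v/J_2$. By (14),
$$\dot s=(R^\top\Omega)\times s=(h/J_2+\mu R^\top c)\times s=(\hat\omega+v/J_2)\times s .$$
The identity $\dot\varepsilon=B^\top(\dot s-\beta\times s)$ now gives the first equation of (16).

Next, by (15),
$$\Pi_s\dot v=\Pi_s(\dot h-\dot{\hat h})-\tilde\mu\dot s=-k_2J_2y+(\tilde\mu/J_2)\,s\times v .$$
Also $\Pi_s(\beta\times v)=(s^\top\beta)\,s\times v=(\tilde\mu/J_2)\,s\times v$. Since $\dot\nu=B^\top(\dot v-\beta\times v)/J_2$, the component of $\dot\nu$ orthogonal to $\varepsilon$ is $-k_2a\times\varepsilon$. The remaining component follows by differentiating $\nu^\top\varepsilon=0$.

The proper function $k_2(1-a^\top\varepsilon)+\frac12\|\nu\|^2$ has derivative $-k_1k_2\|a\times\varepsilon\|^2$. By LaSalle's principle, every solution tends to $(a,0)$ or $(-a,0)$. The linearization at $(\pm a,0)$ has characteristic polynomial $(\lambda^2\pm k_1\lambda\pm k_2)^2$. Thus $(a,0)$ is exponentially stable, and $(-a,0)$ is a hyperbolic saddle.

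Finally, $\dot{\tilde\mu}=-k_0\tilde\mu+v^\top\dot s$, where $v$ is bounded and $\|\dot s\|\le\|\Omega\|$. The last assertion follows from $\hat h=h-v-\tilde\mu s$. ∎

There is no conflict with Theorem 3, because $\varepsilon$ omits the rotation about $a$. That angle remains available from the attitude measurement.

## VIII. Examples

The results are exact identities, and no simulation is used to support them. The table evaluates Corollary 2 for four inertias.

| $J$ (kg·m²) | Gyroscopes | Placement |
|---|---|---|
| ${\rm diag}(0.14,0.14,0.14)$ | 0 | none |
| ${\rm diag}(0.14,0.14,0.20)$ | 1 | $e_3$ only |
| ${\rm diag}(0.14,0.20,0.34)$ | 1 | $e_3$ only |
| ${\rm diag}(0.14,0.20,0.12)$ | 2 | any two principal axes suffice |

The third row is a flat airframe with three distinct moments, for which the yaw gyroscope alone suffices. The last row is the vehicle simulated in [1]. By Corollary 1, no gyro-free observer makes its error autonomous in the sense of Definition 2. After ordering its moments, Theorem 4 applies with a single gyroscope along $[0,\sqrt5,1]^\top/\sqrt6$ in the original axes.

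## IX. Conclusion

For errors with a full attitude component and one non-computable coordinate per unmeasured rate, the dependence on the motion seen in [1] cannot be removed without gyroscopes unless the inertia is isotropic. The underlying condition is local symmetry of the kinetic metric. For rigid errors, one gyroscope removes the dependence exactly for axisymmetric and flat bodies, and two remove it for all bodies. A gyroscope that measures the momentum about the Hess axis removes it for every body from the angular velocity error and two attitude angles.

Two extensions are not settled here. Theorem 3 does not cover non-rigid attitude errors, and neither necessity theorem covers error systems with additional non-computable coordinates.
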